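# Sharp Dimension-Free Rates for Fréchet Regression in Products of Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for global Fréchet regression depend on the metric entropy of the response space, and in infinite dimensions they are slow or unavailable. Methods that avoid entropy through convexity face the difficulty that regression weights can be negative. We show that when the metric is an $L^q$ aggregate of coordinate distances, $1\le q\le2$, only the entropy of the individual coordinates matters. No convexity, curvature bound or sign condition on the weights is needed. Under quadratic growth of the population criterion, the usual estimator has pointwise rate $(\log n/n)^{1/2}$ on every bounded separable subset of $L^1$, rate $n^{-1/2}$ in $L^q$ for $1<q\le 2$, and rate $n^{-1/q}$ for $q>2$. On spaces of negative type the rate is $n^{-1/3}$. Each of these rates is minimax over the corresponding class of spaces, including the logarithm. We also remove the polynomial loss in the uniform rate of Petersen and Müller, prove that their entropy exponent is sharp, and treat local regression. Applications include Wasserstein metrics on the line, the Hilbert sphere and manifold-valued curves.

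*MSC:* Primary 62G05; secondary 62R20, 62C20.

*Keywords:* Random objects; signed weights; metric embeddings; Gaussian complexity; minimax rates.

## 1. Introduction

Distributions, networks and trajectories on manifolds often arise as responses in regression problems. Petersen and Müller (2019), hereafter PM, handle such data by writing a linear regression fit as a weighted Fréchet mean, which makes sense in any metric space. We refer throughout to the arXiv version of their paper in which the entropy conditions carry an exponent $\gamma$.

Their Theorem 2 gives the pointwise rate $n^{-1/(2(\alpha+\gamma-1))}$, where $\alpha$ is the growth exponent of the population criterion. Its uniform version has an arbitrary $\alpha'>\alpha$ in place of $\alpha$. For distributions on an interval with a Wasserstein metric, $\gamma=1/2$, so the rate under quadratic growth is $n^{-1/3}$. Spaces that are not totally bounded are excluded. PM recover $n^{-1/2}$ for closed convex subsets of a Hilbert space by a projection argument specific to that case.

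Entropy conditions on the response space also underlie the general rates of Schötz (2019) and Ahidar-Coutrix, Le Gouic and Paris (2020) for Fréchet means, and those of Schötz (2022), Chen and Müller (2022) and Im (2026) for regression. Schötz (2019) also considers nonconvex subsets of Hilbert spaces. For unweighted means, entropy has been replaced by curvature or stability assumptions (Le Gouic et al., 2023; Escande, 2024; Brunel and Serres, 2024). Bartl et al. (2025) study robust estimators of such means, including for $\ell_q$ norms with $1<q<2$.

The closest entropy-free results for regression are due to Schötz (2026) and Im and Kurisu (2026). The first assumes an upper curvature bound. The second assumes a quadruple inequality and quadratic growth of every weighted empirical criterion. Both concern nonnegative weights, so they do not cover global Fréchet regression, or local linear fitting at a boundary.

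We use a different feature of the response space. Many metrics are obtained by integrating a power of simpler distances, such as distances between quantiles, edge weights, or positions at a given time. Our main result is that, for powers $1\le q\le2$, the exponent $\gamma$ in the theorem of PM may be taken to be that of a single coordinate. The cost is at most a logarithm. There may be infinitely many coordinates, with arbitrary constraints among them. The same theorem covers powers $q>2$ and spaces of negative type, and it improves the uniform rate under the original assumptions.

Section 2 fixes notation, and Section 3 states the main theorem with examples. Local regression is treated in Section 4 and lower bounds in Section 5. Section 6 discusses what remains open. Proofs are collected in the Appendix.

## 2. Global Fréchet Regression

### 2.1. Preliminaries

Let $(\Omega,d)$ be a separable metric space of diameter at most $\Delta<\infty$. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\Omega$. As in PM, we assume that $E\|X\|^4<\infty$ and that $\Sigma=\operatorname{Var}(X)$ is invertible. Write $\mu=EX$, and let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance. The weights are
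$$
s(z,x)=1+(z-\mu)^T\Sigma^{-1}(x-\mu),\qquad s_{in}(x)=1+(X_i-\bar X)^T\hat\Sigma^{-1}(x-\bar X),
$$
and the population and sample criteria are
$$
M(\omega,x)=E[s(X,x)d^2(Y,\omega)],\qquad M_n(\omega,x)=\frac1n\sum_{i=1}^n s_{in}(x)d^2(Y_i,\omega).
$$

The target $m_\oplus(x)$ minimizes $M(\cdot,x)$, and the estimator $\hat m_\oplus(x)$ minimizes $M_n(\cdot,x)$. An exact sample minimizer need not exist or be unique. Whenever a rate $\varepsilon_n$ is asserted, $\hat m_\oplus(x)$ may be any point whose criterion value is within $\varepsilon_n^\alpha$ of the infimum, with $\alpha$ as in (G) below. Probabilities are outer probabilities where necessary.

### 2.2. Coordinates for a Metric

For a pseudometric $\rho$ on $\Omega$, let $B_r(o;\rho)$ be the closed ball of radius $r$ about $o$, and abbreviate $B_r(o)=B_r(o;d)$. With $N$ denoting the covering number, put
$$
J(o,r;\rho)=\int_0^r\sqrt{\log N(u,B_r(o;\rho),\rho)}\,du .
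$$

Let $1\le q<\infty$ and $0\le\gamma<1$. We say that $\Omega$ has *$L^q$ coordinates of exponent $\gamma$* if there are a $\sigma$-finite measure $\lambda$ and pseudometrics $d_t$ on $\Omega$, measurable in $t$ for each pair of points, such that
$$
d^q(y,\omega)=\int d_t^q(y,\omega)\,\lambda(dt) \tag{2.1}
$$
and, for a constant $A$ and all $t$, $o\in\Omega$ and $r>0$,
$$
J(o,r;d_t)\le Ar\,(1+b_t/r)^\gamma . \tag{2.2}
$$
Here $b_t\ge0$ is measurable and $\int b_t^q\,\lambda(dt)\le\Delta^q$. Any finite value of this integral can be accommodated by enlarging $A$. When $\gamma=0$ we take $b_t=0$.

Condition (2.2) is a bound of the type used by PM, imposed on one coordinate at a time. It holds with $\gamma=0$ and an absolute constant $A$ if $d_t(y,\omega)=|y(t)-\omega(t)|$ for real numbers $y(t),\omega(t)$. It also holds with $\gamma=0$ if the coordinates lie in spaces with a common doubling constant. The definition does not require $\Omega$ to be totally bounded or to be a full product.

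## 3. Theory

Fix a bounded set $\mathcal X\subset\mathbb R^p$ of predictor values, possibly a single point. We use the following growth condition.

- **(G)** There are $\alpha>1$, $c_0>0$ and points $m_\oplus(x)$ such that, for all $x\in\mathcal X$ and $\omega\in\Omega$,
$$M(\omega,x)-M(m_\oplus(x),x)\ge c_0\,d(\omega,m_\oplus(x))^\alpha .$$

Since $\Omega$ is bounded, (G) follows from condition (U2) of PM and the population part of their (U0). At a single point it follows from their (P0) and (P2). We do not use their separation assumption on $M_n$.

The space is required to satisfy any one of the following conditions.

- **(E1)** $\Omega$ is totally bounded, and there are $\gamma\ge0$, $A$ and $r_0>0$ such that $J(m_\oplus(x),r;d)\le Ar^{1-\gamma}$ for all $x\in\mathcal X$ and $r\le r_0$.
- **(E2)** $\Omega$ has $L^q$ coordinates of exponent $\gamma\in[0,1)$, where $1\le q\le2$.
- **(E3)** For some $\gamma\in[0,1)$, the space $(\Omega,d^{1-\gamma})$ embeds isometrically in a Hilbert space.
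- **(E4)** $\Omega$ has $L^q$ coordinates of exponent $0$, where $2<q<\infty$.

Condition (E1) follows from the assumptions of PM. The other three impose no bound on the covering numbers of $(\Omega,d)$.

**Example 1.** Every bounded separable subset of $L^q(\lambda)$ has $L^q$ coordinates of exponent $0$. Through quantile functions, this includes distributions on a compact interval with the Wasserstein metric $W_q$, and distributions on a compact subset of $\mathbb R^k$ with the sliced $W_q$ metric. The case $q=1$ also includes densities with the total variation distance, networks with the Hamming distance and rankings with Kendall's distance.

**Example 2.** Let $\Omega$ be any subset of the unit sphere of a separable Hilbert space, with the geodesic distance of the sphere. If $G$ is an isonormal Gaussian process, the classical formula for Gaussian signs gives
$$d(y,\omega)=\pi E\big|1\{G(y)>0\}-1\{G(\omega)>0\}\big| .$$
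Hence (E2) holds with $q=1$ and $\gamma=0$. This covers the Fisher–Rao metric on densities, and the data need not lie in a hemisphere. Bounded subsets of real hyperbolic spaces also embed in $L^1$ (Robertson, 1998). See Deza and Laurent (1997) for many further examples.

**Example 3.** Let $\Omega$ be any set of measurable curves $[0,1]\to\mathcal M$, where $(\mathcal M,\rho)$ is compact, and let $d^q(y,\omega)=\int_0^1\rho^q(y(t),\omega(t))\,dt$. If $\mathcal M$ is a Riemannian manifold, the coordinates have exponent $0$, whatever the curvature. If $\log N(u,\mathcal M,\rho)=O(u^{-2\gamma})$ with $0<\gamma<1$, they have exponent $\gamma$.

**Example 4.** Condition (E3) with $\gamma=1/2$ says that $\Omega$ has negative type. This is the usual assumption in the theory of distance covariance (Lyons, 2013).

**Theorem 1.** *Suppose (G) holds. Then*
$$\sup_{x\in\mathcal X}d(\hat m_\oplus(x),m_\oplus(x))=O_p(\varepsilon_n)$$
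*in each of the following cases.*

*(i) One of (E1)–(E3) holds with $\gamma>0$, and $\varepsilon_n=n^{-1/(2(\alpha+\gamma-1))}$.*

*(ii) One of (E1)–(E3) holds with $\gamma=0$, and $\varepsilon_n=(\log n/n)^{1/(2(\alpha-1))}$.*

*(iii) The set $\mathcal X$ is a single point, one of (E1), (E3) or (E2) with $q>1$ holds with $\gamma=0$, and $\varepsilon_n=n^{-1/(2(\alpha-1))}$.*

*(iv) Condition (E4) holds, and $\varepsilon_n=n^{-1/(q(\alpha-1))}$.*

*For fixed $\mathcal X$ and a fixed law of $X$, the bound is uniform over all spaces and joint laws with the same $\alpha,c_0,\Delta,A,q,\gamma$. Under (E1), one also fixes $r_0$ and a bound on the covering numbers of $\Omega$.*

The case (E1) contains Theorem 2 of PM and improves its uniform part. The exponent $\alpha'>\alpha$ becomes $\alpha$, at no cost if $\gamma>0$ and at the cost of a logarithm if $\gamma=0$.

The larger gains come from the other conditions. For $\alpha=2$ and fixed $x$, the rates compare as follows.

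| Response space | Theorem 2 of PM | Theorem 1 |
|---|---|---|
| Distributions on $[0,1]$, metric $W_q$, $1<q<2$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Distributions on $[0,1]$, metric $W_1$ | $n^{-1/3}$ | $(\log n/n)^{1/2}$ |
| Hilbert sphere; densities in total variation | not applicable | $(\log n/n)^{1/2}$ |
| Measurable curves in a compact manifold, $q=2$ | not applicable | $n^{-1/2}$ |
| General bounded space of negative type | not applicable | $n^{-1/3}$ |
| General bounded subset of $L^q$, $q>2$ | not applicable | $n^{-1/q}$ |

The entries $n^{-1/3}$ use the entropy bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5).

As in PM, growth is an assumption on the population criterion. Proposition 1 in the Appendix shows that it holds with $\alpha=2$ in closed convex subsets of $L^q$, $1<q\le2$, whenever
$$\Pi_x(\cdot)=E[s(X,x)1\{Y\in\cdot\}]$$
is a nonnegative measure. This is so, for instance, if the conditional law of $Y$ is affine in the predictor and $x$ lies in the convex hull of the support of $X$. Sample weights can still be negative in such models.

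## 4. Local Fréchet Regression

Let $p=1$ and fix $x$. Write $F_z$ for the law of $Y$ given $X=z$. The target $m_\oplus(x)$ now minimizes $M_\oplus(\omega,x)=\int d^2(y,\omega)\,dF_x(y)$.

For a kernel $K$, put $K_h=h^{-1}K(\cdot/h)$ and $\hat\mu_j=n^{-1}\sum_iK_h(X_i-x)(X_i-x)^j$. The local linear estimator $\hat l_\oplus(x)$ of PM minimizes
$$
\frac1n\sum_{i=1}^nK_h(X_i-x)\,\frac{\hat\mu_2-\hat\mu_1(X_i-x)}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}\,d^2(Y_i,\omega). \tag{4.1}
$$
Approximate minimizers are allowed as before. We assume the following.

- **(K)** The kernel is a bounded symmetric probability density supported on $[-1,1]$. The predictor has a density whose one-sided limits at $x$ exist, are finite and are not both zero.
- **(S)** For some finite signed measure $\dot F$, we have $\|F_z-F_x-(z-x)\dot F\|_{\rm TV}=O((z-x)^2)$ as $z\to x$ in the support of $X$.

Condition (K) admits boundary points, where negative weights persist in the limit. Condition (S) plays the role of the density smoothness condition (L1) of PM.

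**Theorem 2.** *Suppose (K) and (S) hold, (G) holds for $M_\oplus$ with $\mathcal X=\{x\}$, and one of (E1)–(E3) holds. Let $\varepsilon_{nh}$ be the corresponding single-point rate of Theorem 1, with $nh$ in place of $n$. If $h\to0$ and $nh\to\infty$, then*
$$d(\hat l_\oplus(x),m_\oplus(x))=O_p\big(h^{2/(\alpha-1)}+\varepsilon_{nh}\big).$$

For $\alpha=2$ and coordinates of exponent $0$, the best bandwidth gives $n^{-2/5}$ when $1<q\le2$, and $(\log n/n)^{2/5}$ when $q=1$. For $W_q$ with $1\le q<2$, Corollary 1 of PM gives $n^{-2/7}$. Their growth condition (L3) on the smoothed criterion and their additional bandwidth restriction are not needed here.

## 5. Lower Bounds

The bound of Theorem 1 is uniform over classes of spaces, so its optimality is assessed over those classes. The space below depends on $n$ and is known to the estimator. The constants in the assumptions do not depend on $n$.

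**Theorem 3.** *Fix $\alpha>1$, $x\in\mathbb R^p$ and the law of $X$. Consider any one of the following pairs of a property and a rate.*

*(a) The space is a subset of $\ell_1$, and $\varepsilon_n=(\log n/n)^{1/(2(\alpha-1))}$.*

*(b) The space is a subset of $\ell_q$, $1<q<\infty$, and $\varepsilon_n=n^{-1/(\max(2,q)(\alpha-1))}$.*

*(c) The space satisfies (E3) with a given $\gamma\in(0,1)$, and $\varepsilon_n=n^{-1/(2(\alpha+\gamma-1))}$.*

*(d) The space satisfies (E1) and (E2) with given $\gamma\in(0,1)$ and $q\in[1,2]$, and $\varepsilon_n$ is as in (c).*

*There are $c,c_0,\Delta>0$ such that, for all large $n$, some finite space $\Omega_n$ of diameter at most $\Delta$ has the stated property and satisfies*
$$
\inf_{\tilde m}\ \sup_F\ P_F\big(d(\tilde m,m_\oplus(x))\ge c\,\varepsilon_n\big)\ge\frac12 .
$$
*The infimum is over all estimators based on $n$ observations. The supremum is over joint laws with the given predictor marginal that satisfy (G) with constants $\alpha,c_0$ at every point of $\mathbb R^p$.*

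Parts (a) and (b) identify the pointwise minimax rate for bounded subsets of $L^q$ for every $1\le q<\infty$. Part (d) shows that the entropy exponent in the theorem of PM cannot be improved for $0<\gamma<1$ without further structure.

Every subset of $L^1$ has negative type. By (a) and (c), these two classes nevertheless have different minimax rates, namely $(\log n/n)^{1/2}$ and $n^{-1/3}$ when $\alpha=2$.

## 6. Discussion

Covering numbers determine the worst-case rate of Fréchet regression, but they overstate the difficulty for many metrics in common use. The improvement relies on the exact form of the metric. The spaces constructed for Theorem 3(d) are within a factor $2$ of ultrametric spaces, which embed isometrically in Hilbert space. Thus the isometries in (2.1) and (E3) cannot be weakened to bi-Lipschitz equivalences.

Two questions are not settled here. For $\gamma=0$ and $1<q\le2$, our uniform upper bound has a logarithm that our lower bound lacks; in closed convex subsets of Hilbert space, Section 5 of PM shows that it is absent. Also, Theorem 3 concerns classes of spaces. It leaves open whether the logarithm is needed in a particular space, such as the Hilbert sphere or the full $W_1$ space.

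## Appendix A. Proofs of Theoretical Results

The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on the fixed quantities in the statement being proved.

### A.1. Proposition 1

**Proposition 1.** *Let $\Omega$ be a closed, bounded, separable, convex subset of $L^q(\lambda)$, $1<q\le2$. If $\Pi_x\ge0$ for all $x\in\mathcal X$, then (G) holds with $\alpha=2$ and $c_0=(q-1)/2$.*

*Proof.* Ball, Carlen and Lieb (1994) give the inequality
$$\tfrac12\big(\|f+g\|_q^2+\|f-g\|_q^2\big)\ge\|f\|_q^2+(q-1)\|g\|_q^2 .$$
Take $f=y-(\omega+\omega')/2$ and $g=(\omega-\omega')/2$, and integrate against the probability measure $\Pi_x$. This yields
$$
\tfrac12\{M(\omega,x)+M(\omega',x)\}\ge\inf_\Omega M(\cdot,x)+\tfrac{q-1}4\,d^2(\omega,\omega').
$$
Minimizing sequences are therefore Cauchy, so a minimizer $m_\oplus(x)$ exists. Setting $\omega'=m_\oplus(x)$ gives (G). ∎

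### A.2. Proofs of results in Section 3

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. We use three standard facts about separable centered Gaussian processes (Ledoux and Talagrand, 1991; Boucheron, Lugosi and Massart, 2013).

- *Comparison.* If $|\varphi_i(\omega)-\varphi_i(\omega')|\le L|\chi_i(\omega)-\chi_i(\omega')|$ for all $i,\omega,\omega'$, then $E\sup\sum_i\xi_i\varphi_i\le L\,E\sup\sum_i\xi_i\chi_i$.
- *Dudley's bound.* If $\|Z(\omega)-Z(\omega')\|_{L^2}\le L\rho(\omega,\omega')$ on a subset of $B_r(o;\rho)$, the expected supremum of $Z$ on that subset is at most $CLJ(o,r;\rho)$.
- *Concentration.* If all variances are at most $\sigma^2$, the supremum $S$ satisfies $E\exp\{t(S-ES)\}\le\exp(t^2\sigma^2/2)$.

For $u\ge0$ and possibly dependent suprema $S_1,\dots,S_N$ of this kind, the last fact gives
$$
E(S-ES-u)_+\le2\sigma e^{-u^2/(2\sigma^2)},\qquad E\max_{j\le N}S_j\le\max_{j\le N}ES_j+\sigma\sqrt{2\log N}. \tag{A.1}
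$$

The constraint $d(\omega,o)\le\delta$ couples the coordinates. We replace it by a penalty proportional to $d^q(\omega,o)$, which splits over them. Penalized suprema appear in a different role in the offset complexities of Liang, Rakhlin and Sridharan (2015). The task here is to bound the contribution of each coordinate by a quantity that is integrable even when $\lambda$ is infinite.

Let $\nu=2$ if $q\le2$, and $\nu=q/(q-1)$ if $q>2$. For $0<\theta\le1$ and a constant $K_0\ge1$, define
$$
\tau(\theta)=\begin{cases}K_0\,\theta^{1-q-\gamma},&q+\gamma>1,\\ K_0\sqrt{\log(e/\theta)},&q=1,\ \gamma=0.\end{cases}
$$

**Lemma 1.** *Let $1\le q<\infty$ and $0\le\gamma<1$. Let $\rho$ be a pseudometric such that $J(o,r;\rho)\le Ar(1+b/r)^\gamma$ for all $r>0$. For points $y_1,\dots,y_n$ and real weights with $\|w\|_\nu=1$, put*
$$
Z(\omega)=\sum_iw_i\xi_i\{\rho^q(y_i,\omega)-\rho^q(y_i,o)-\rho^q(o,\omega)\},\qquad \ell^q=b^q+\sum_i|w_i|^\nu\rho^q(y_i,o).
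$$
*If $K_0=K_0(A,q,\gamma)$ is large enough, then for every finite set $T\ni o$ and every $\theta\in(0,1]$,*
$$
E\max_{\omega\in T}\{Z(\omega)-\tau(\theta)\rho^q(o,\omega)\}\le\tau(\theta)\,\theta^q\ell^q. \tag{A.2}
$$

*Proof.* If $\ell=0$, then $Z\equiv0$. Otherwise divide $\rho$ and $b$ by $\ell$. This preserves the entropy hypothesis, so we may assume $\ell=1$.

Write $a_i=\rho(y_i,o)$ and $\pi_i=|w_i|^\nu$. Then $b\le1$, $\sum_i\pi_i=1$ and $\sum_i\pi_ia_i^q\le1$. For $z_i\ge0$ and $0\le\beta\le q/\nu=\max(q/2,q-1)$, the inequality $\|\cdot\|_2\le\|\cdot\|_\nu$ and Jensen's inequality give
$$
\Big(\sum_iw_i^2z_i^{2\beta}\Big)^{1/2}\le\Big(\sum_i\pi_iz_i^{\nu\beta}\Big)^{1/\nu}\le\Big(\sum_i\pi_iz_i^q\Big)^{\beta/q}. \tag{A.3}
$$
Let $h_i(\omega)$ be the expression in braces in the definition of $Z$. Let $S_r\ge0$ be the maximum of $Z$ over $T\cap B_r(o;\rho)$, and write $\tau=\tau(\theta)$.

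*Step 1: means.* On $B_r(o;\rho)$,
$$|h_i(\omega)-h_i(\omega')|\le2q(a_i+r)^{q-1}\rho(\omega,\omega').$$
By (A.3) with $\beta=q-1$ and Minkowski's inequality,
$$
\|Z(\omega)-Z(\omega')\|_{L^2}\le2q(1+r)^{q-1}\rho(\omega,\omega'). \tag{A.4}
$$
Dudley's bound now gives $ES_r\le Cr^q(1+1/r)^{q+\gamma-1}$. For large $K_0$ it follows that
$$
ES_r\le u(r):=2^{-q-1}\tau r^q\qquad\text{for all }r\ge\theta. \tag{A.5}
$$

*Step 2: variances.* By the triangle inequality, $\rho(y_i,\omega)$ differs from the larger of $a_i$ and $\rho(o,\omega)$ by at most the smaller. Hence, on $B_r(o;\rho)$,
$$|h_i(\omega)|\le C\min(a_i,r)\max(a_i,r)^{q-1}.$$
The right side is at most $Ca_i^{1/2}r^{q-1/2}$ if $a_i\le r$, and at most $Ca_i^{q/\nu}r^{q-q/\nu}$ if $a_i>r$. Since $q/\nu\ge1/2$, for $r>1$ we obtain
$$|h_i(\omega)|\le C(a_i^{1/2}+a_i^{q/\nu})\,r^{q-1/2}.$$
Apply (A.3) to this bound when $r>1$, and use (A.4) with $Z(o)=0$ when $r\le1$. The standard deviation of $Z$ on $B_r(o;\rho)$ is then at most
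$$
\sigma(r)=\begin{cases}C_1r,&r\le1,\\ C_1r^{q-1/2},&r>1,\end{cases}
$$
where $C_1$ depends only on $q$.

*Step 3: summation over scales.* Put $r_j=2^j\theta$. On the shell $r_{j-1}<\rho(o,\omega)\le r_j$, the penalty in (A.2) is at least $2u(r_j)$. By (A.5) and (A.1), the left side of (A.2) is at most
$$
ES_\theta+\sum_{j\ge1}E\{S_{r_j}-2u(r_j)\}_+\le\frac{\tau\theta^q}4+2\sum_{j\ge1}\sigma(r_j)\exp\Big\{-\frac{u(r_j)^2}{2\sigma(r_j)^2}\Big\}. \tag{A.6}
$$
Up to a fixed constant, $u(r_j)/\sigma(r_j)$ equals $\tau r_j^{q-1}$ if $r_j\le1$, and $\tau r_j^{1/2}$ if $r_j>1$.

If $q+\gamma>1$, this quantity is at least $K_0(r_j/\theta)^\eta=K_02^{j\eta}$, where $\eta=\min(q+\gamma-1,1/2)$. If $q=1$ and $\gamma=0$, its square is
$$K_0^2\log(e/\theta)\max(1,r_j)\ge K_0^2\log(r_j/\theta)=K_0^2\,j\log2 .$$
In both cases $u(r_j)^2/\sigma(r_j)^2\ge cK_0^2j$.

Also $\sigma(r_j)\le C_12^{jq}\theta$. For large $K_0$, the last term of (A.6) is therefore at most $\theta/2\le\tau\theta^q/2$. ∎

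**Lemma 2.** *Suppose $\Omega$ has $L^q$ coordinates of exponent $\gamma$. Let $0<\delta\le\Lambda$, where $\Lambda^q\ge\int b_t^q\,d\lambda+\max_id^q(y_i,o)$. Then, for all real weights,*
$$
E\sup_{\omega\in B_\delta(o)}\sum_iw_i\xi_i\,d^q(y_i,\omega)\le3\|w\|_\nu\,\tau(\delta/\Lambda)\,\delta^q .
$$

*Proof.* Assume $\|w\|_\nu=1$. By separability and continuity, it suffices to take the supremum over a finite set $T\subset B_\delta(o)$ containing $o$. Let $Z_t$ and $\ell_t$ be the objects of Lemma 1 for $\rho=d_t$, and put $\tau=\tau(\delta/\Lambda)$. By (2.1),
$$
\sum_iw_i\xi_i\{d^q(y_i,\omega)-d^q(y_i,o)\}=\int\{Z_t(\omega)-\tau d_t^q(o,\omega)\}\,\lambda(dt)+d^q(o,\omega)\Big(\tau+\sum_iw_i\xi_i\Big).
$$
The term subtracted on the left has mean zero and does not depend on $\omega$. Bound the integrand by its maximum over $T$, which is nonnegative. By Tonelli's theorem and Lemma 1, the expected supremum is at most
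$$\tau(\delta/\Lambda)\,\frac{\delta^q}{\Lambda^q}\int\ell_t^q\,\lambda(dt)+\delta^q(\tau+1).$$
Finally, $\tau\ge1$ and
$$\int\ell_t^q\,d\lambda=\int b_t^q\,d\lambda+\sum_i|w_i|^\nu d^q(y_i,o)\le\Lambda^q .\qquad∎$$

We next pass from $d^q$ to $d^2$. Define
$$
R_n(o,\delta)=\sup_{y_1,\dots,y_n\in\Omega}\ \sup_{\|w\|_2\le1}\ E\sup_{\omega\in B_\delta(o)}\sum_{i=1}^nw_i\xi_i\,d^2(y_i,\omega).
$$

**Lemma 3.** *For all $o\in\Omega$ and $\delta>0$,*
$$
R_n(o,\delta)\le\begin{cases}
C\delta^{1-\gamma}&\text{under (E3), or (E2) with }q+\gamma>1,\\
C\delta\sqrt{\log(e+1/\delta)}&\text{under (E2) with }q=1,\ \gamma=0,\\
Cn^{1/2-1/q}\,\delta&\text{under (E4).}
\end{cases}
$$
*Under (E1), the first bound holds for $o\in m_\oplus(\mathcal X)$ and $\delta\le r_0$.*

*Proof.* Under (E1), apply Dudley's bound, using that $d^2(y,\cdot)$ is $2\Delta$-Lipschitz. In the other cases the asserted bounds increase with $\delta$, so we may assume $\delta\le\Delta$. We use the inequality
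$$
|a^2-a'^2|\le(2/\beta)\Delta^{2-\beta}|a^\beta-a'^\beta|,\qquad a,a'\in[0,\Delta],\quad0<\beta\le2. \tag{A.7}
$$

Under (E2), combine comparison, (A.7) with $\beta=q$, and Lemma 2 with $\Lambda=2\Delta$.

Under (E3), the argument is the usual one for kernel classes (Bartlett and Mendelson, 2002). Put $\kappa=1-\gamma$, and let $\phi$ be the embedding, translated so that $\phi(o)=0$. By comparison, (A.7) with $\beta=2\kappa$ and the Cauchy–Schwarz inequality, the expected supremum is at most
$$
C\,E\sup_{\omega\in B_\delta(o)}\sum_iw_i\xi_i\big\{\|\phi(\omega)\|^2-2\langle\phi(y_i),\phi(\omega)\rangle\big\}\le C(\delta^{2\kappa}+2\Delta^\kappa\delta^\kappa)\le C\delta^\kappa .
$$

Under (E4), $d^2$ is not a Lipschitz function of $d^q$ near zero, so we split it into scales. For $k\ge0$, let $\Delta_k=2^{-k}\Delta$ and
$$\psi_k(a)=\Delta_k^2-\big[\min\{\max(a,\Delta_{k+1}),\Delta_k\}\big]^2 .$$
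Then $a^2=\Delta^2-\sum_k\psi_k(a)$ on $[0,\Delta]$. Moreover $0\le\psi_k\le\Delta_k^2$, the function $\psi_k$ vanishes on $[\Delta_k,\infty)$, and
$$|\psi_k(a)-\psi_k(a')|\le C\Delta_k^{2-q}|a^q-a'^q| .$$
Put $W_k(\omega)=-\sum_iw_i\xi_i\psi_k(d(y_i,\omega))$. It suffices to bound $\sum_kE\sup_{B_\delta(o)}W_k$.

On a ball $B_r(z)$ with $r\le\Delta_k$, only indices with $d(y_i,z)\le2\Delta_k$ contribute to $W_k$. Apply comparison and Lemma 2 to these indices, with $\Lambda=2\Delta_k$ and $b_t=0$. This gives
$$
E\sup_{B_r(z)}W_k\le C\|w\|_\nu\,\Delta_k\,r. \tag{A.8}
$$
For the scales with $\Delta_k\ge\delta$, use (A.8) with $z=o$ and $r=\delta$. Their total contribution is at most $C\|w\|_\nu\Delta\delta$.

For the scales with $\Delta_k<\delta$, note that $W_k$ vanishes outside the $n$ balls $B_{\Delta_k}(y_i)$ and has variance at most $\Delta_k^4$. By (A.8) and (A.1),
$$E\sup_\Omega W_k\le C\Delta_k^2\big\{\|w\|_\nu+\sqrt{\log(n+1)}\big\}.$$
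The sum of $\Delta_k^2$ over these scales is at most $2\delta^2\le2\Delta\delta$. The result follows because $\|w\|_\nu\le n^{1/2-1/q}$ and $\sqrt{\log(n+1)}\le Cn^{1/2-1/q}$. ∎

**Lemma 4.** *Let $U\in\mathbb R^k$ be a square-integrable function of $X$, and let $U_i$ be its value at $X_i$. Put*
$$g(\omega)=E[Ud^2(Y,\omega)],\qquad V_n(\omega)=\frac1n\sum_iU_id^2(Y_i,\omega)-g(\omega).$$
*For any $o_1,\dots,o_N\in\Omega$ and $\delta>0$,*
$$
E\max_{j\le N}\sup_{\omega\in B_\delta(o_j)}\|V_n(\omega)-V_n(o_j)\|\le C\Big(\frac{kE\|U\|^2}n\Big)^{1/2}\Big\{\max_jR_n(o_j,\delta)+\Delta\delta\sqrt{\log(2N)}\Big\}.
$$

*Proof.* Summing over components reduces the claim to $k=1$. By Gaussian symmetrization, the left side is at most
$$
\frac{\sqrt{2\pi}}n\,E\max_j\sup_{\omega\in B_\delta(o_j)}\Big|\sum_i\xi_iU_i\{d^2(Y_i,\omega)-d^2(Y_i,o_j)\}\Big| .
$$
Condition on the data and factor out $(\sum_iU_i^2)^{1/2}$. What remains is a maximum of $2N$ Gaussian suprema, one for each center and sign. Each has mean at most $\max_jR_n(o_j,\delta)$, and the underlying variances are at most $(2\Delta\delta)^2$. Apply (A.1), and then use $E(\sum_iU_i^2)^{1/2}\le(nEU^2)^{1/2}$. ∎

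*Proof of Theorem 1.* We follow the peeling scheme of PM and use their observation that $m_\oplus$ is Hölder continuous. The new inputs are Lemma 3 and the use of concentration over a net of centers.

*Step 1: a basic inequality.* Take $U=(1,(X-\mu)^T)^T$ in Lemma 4, and set
$$
v(x)=\begin{pmatrix}1\\ \Sigma^{-1}(x-\mu)\end{pmatrix},\qquad
\hat v(x)=\begin{pmatrix}1-(\bar X-\mu)^T\hat\Sigma^{-1}(x-\bar X)\\ \hat\Sigma^{-1}(x-\bar X)\end{pmatrix}.
$$
Then $M=v^Tg$ and $M_n=\hat v^T(g+V_n)$. The map $g$ is Lipschitz with constant $L=2\Delta E\|U\|$. The fourth moment assumption gives $\sup_{\mathcal X}\|\hat v-v\|=O_p(n^{-1/2})$.

Write $\hat\delta_x=d(\hat m_\oplus(x),m_\oplus(x))$. From (G) and the definition of the estimator,
$$
c_0\hat\delta_x^\alpha\le L\|\hat v(x)-v(x)\|\,\hat\delta_x+\|\hat v(x)\|\,\|V_n(\hat m_\oplus(x))-V_n(m_\oplus(x))\|+\varepsilon_n^\alpha. \tag{A.9}
$$

*Step 2: a net of centers.* Adding (G) at $x$ and $x'$ gives
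$$2c_0\,d(m_\oplus(x),m_\oplus(x'))^\alpha\le L\|v(x)-v(x')\|\,d(m_\oplus(x),m_\oplus(x')).$$
Thus $m_\oplus$ is Hölder continuous with exponent $1/(\alpha-1)$. Its image has an $\varepsilon_n$-net $o_1,\dots,o_N\in m_\oplus(\mathcal X)$ with $\log(2N)\le C\log n$. In case (iii), $N=1$.

For $\delta\ge\varepsilon_n$, define
$$D_n(\delta)=2\max_j\sup_{\omega\in B_{2\delta}(o_j)}\|V_n(\omega)-V_n(o_j)\| .$$
This bounds $\|V_n(\omega)-V_n(m_\oplus(x))\|$ for all $x\in\mathcal X$ and $\omega\in B_\delta(m_\oplus(x))$.

By Lemmas 3 and 4, $ED_n(\delta)/\delta$ is at most a constant times
$$
n^{-1/2}\big(\varepsilon_n^{-\gamma}+\sqrt{\log n}\big),\qquad\sqrt{\log n/n},\qquad n^{-1/2},\qquad n^{-1/q}+\sqrt{\log n/n}
$$
in cases (i)–(iv), respectively. Each of these is $O(\varepsilon_n^{\alpha-1})$. Hence
$$
ED_n(\delta)\le C\varepsilon_n^{\alpha-1}\delta\qquad(\delta\ge\varepsilon_n), \tag{A.10}
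$$
subject to $2\delta\le r_0$ under (E1).

*Step 3: peeling.* Suppose first that one of (E2)–(E4) holds. By (A.10) and $\alpha>1$, the variable
$$T_n=\varepsilon_n^{-\alpha}\sum_{j\ge1}2^{-j(1+\alpha)/2}D_n(2^j\varepsilon_n)$$
has bounded expectation. If $t=\hat\delta_x/\varepsilon_n>1$, choose $j$ with $2^{j-1}<t\le2^j$. Then
$$D_n(2^j\varepsilon_n)\le\varepsilon_n^\alpha(2t)^{(1+\alpha)/2}T_n .$$
Insert this in (A.9), divide by $\varepsilon_n^\alpha$, and use $n^{-1/2}=O(\varepsilon_n^{\alpha-1})$. We obtain
$$c_0t^\alpha\le O_p(1)\,t^{(1+\alpha)/2},$$
where the $O_p(1)$ term does not depend on $x$. Therefore $\sup_x\hat\delta_x/\varepsilon_n=O_p(1)$.

Under (E1), restrict the sum defining $T_n$ to indices with $2^{j+1}\varepsilon_n\le r_0$. The argument then applies on the event $\sup_x\hat\delta_x\le r_0/4$. The process $V_n$ tends to zero pointwise in probability and has Lipschitz constant $O_p(1)$. Total boundedness gives $\sup_\Omega\|V_n\|=o_p(1)$, so by (A.9) this event has probability tending to one.

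All bounds depend on the space and the law only through the quantities listed in the theorem. ∎

### A.3. Proofs of results in Section 4

*Proof of Theorem 2.* Put $\chi(z)=(1,(z-x)/h)^T$ and $U=K_h(X-x)\chi(X)$. Let $H=E[U\chi(X)^T]$, and let $\hat H$ be its sample version. By (K), $H$ converges to a positive definite matrix, $E\|U\|=O(1)$ and $E\|U\|^2=O(h^{-1})$. Also $\hat H-H=O_p((nh)^{-1/2})$.

Set $v=H^{-1}(1,0)^T$ and $\hat v=\hat H^{-1}(1,0)^T$. Then $v=O(1)$ and $\hat v-v=O_p((nh)^{-1/2})$. In the notation of Lemma 4, the criterion (4.1) equals $\hat v^T(g+V_n)$.

By construction, $E[v^TU]=1$ and $E[v^TU(X-x)]=0$. The function $d^2(\cdot,\omega)-d^2(\cdot,m_\oplus(x))$ is bounded in absolute value by $2\Delta\,d(\omega,m_\oplus(x))$. Conditioning on $X$ and applying (S) therefore gives, uniformly in $\omega$,
$$
\big|v^T\{g(\omega)-g(m_\oplus(x))\}-\{M_\oplus(\omega,x)-M_\oplus(m_\oplus(x),x)\}\big|\le Ch^2d(\omega,m_\oplus(x)).
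$$

Let $\varepsilon=h^{2/(\alpha-1)}+\varepsilon_{nh}$. Then (A.9) holds for $\hat l_\oplus(x)$, with $\varepsilon$ in place of $\varepsilon_n$ and an additional term $Ch^2\hat\delta_x\le C\varepsilon^{\alpha-1}\hat\delta_x$.

Apply Lemmas 3 and 4 with the single center $m_\oplus(x)$. The prefactor in Lemma 4 is now $O((nh)^{-1/2})$, and under (E1)–(E3) the bounds on $R_n$ do not involve $n$. Hence (A.10) holds with $\varepsilon$ in place of $\varepsilon_n$. Since $(nh)^{-1/2}=O(\varepsilon^{\alpha-1})$, Step 3 of the preceding proof applies, including its consistency argument under (E1). ∎

### A.4. Proofs of results in Section 5

We use Fano's method (Tsybakov, 2009). The exponent $1/q$ in part (b) has a known counterpart in stochastic convex optimization over $\ell_q$ balls (Nemirovski and Yudin, 1983). Here the losses must also be squared distances in a space of the prescribed kind, and (G) must hold on the whole space.

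*Proof of Theorem 3.* Write $\delta=\varepsilon_n$. Take $Y$ independent of $X$, so that $M(\omega,x)=Ed^2(Y,\omega)$ for every $x$.

In each case we construct $\Omega_n=\mathcal A\cup\mathcal Y$ of bounded diameter, where $|\mathcal A|\ge16$ and distinct points of $\mathcal A$ have distances in $[\delta/2,2\delta]$. We also construct laws $P_a$, $a\in\mathcal A$, on $\mathcal Y$. With $P_*$ the uniform law on $\mathcal Y$, they will satisfy
$$E_ad^2(Y,a')-E_ad^2(Y,a)\ge c\delta^\alpha\qquad(a'\in\mathcal A\setminus\{a\}), \tag{A.11}$$
$$E_ad^2(Y,y)-E_ad^2(Y,a)\ge c\qquad(y\in\mathcal Y), \tag{A.12}$$
$$n\,\mathrm{KL}(P_a,P_*)\le\tfrac14\log|\mathcal A|. \tag{A.13}$$

The first two inequalities give (G), with $m_\oplus\equiv a$ and $c_0$ independent of $n$. By Fano's inequality, every rule for identifying $a$ has maximal error probability at least
$$1-\frac{n\max_a\mathrm{KL}(P_a,P_*)+\log2}{\log|\mathcal A|}\ge\frac12 .$$
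An estimate at distance less than $\delta/4$ from $a$ identifies $a$, so the theorem follows. Below, $e_j$ denotes the $j$th coordinate vector.

*Part (a).* Let $k=\lfloor1/\delta\rfloor$. In $\ell_1^{k+1}$, take
$$\mathcal A=\{\delta e_1,\dots,\delta e_k\},\qquad\mathcal Y=\{\pm\delta\}^k\times\{\pm5\}.$$
Let $z_j(y)$ be the sign of the $j$th coordinate of $y$. Let $P_{\delta e_j}$ have density $1+\theta z_j$ with respect to $P_*$, where $\theta^2=(\log k)/(4n)$. Its $\chi^2$ divergence from $P_*$ is $\theta^2$, which gives (A.13).

We have $d(y,\delta e_j)=5+k\delta-\delta z_j(y)$. The left side of (A.11) therefore equals $2(5+k\delta)\delta\theta$. Since $\log k\ge c\log n$, this is at least $c\delta^\alpha$. Finally, the last coordinate gives $E_ad^2(Y,y)\ge50$, whereas $d^2(Y,a)\le49$. This proves (A.12).

*A common construction for parts (b)–(d).* Let $32\le k\le n$. Choose $\mathcal S\subset\{\pm1\}^k$ with pairwise Hamming distances at least $k/4$ and $\log|\mathcal S|\ge k/8$. A maximal separated set has this size, by Hoeffding's inequality. Put
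$$\mathcal A=\{a_\sigma:\sigma\in\mathcal S\},\qquad\mathcal Y=\{y_{i,z}:1\le i\le k,\ z=\pm1\},$$
and define
$$P_{a_\sigma}(y_{i,z})=\frac{1+\theta z\sigma_i}{2k},\qquad\theta^2=\frac k{32n}.$$
The $\chi^2$ divergence from $P_*$ is again $\theta^2$, so (A.13) holds.

In each case, $d(y_{i,z},a_\sigma)$ will equal $D_-$ if $z=\sigma_i$ and $D_+$ otherwise, where $D_-<D_+$ and both tend to $1$. Each coordinate in which two code words differ contributes $(D_+^2-D_-^2)\theta/k$ to the left side of (A.11). Thus (A.11) follows from
$$(D_+-D_-)\sqrt{k/n}\ge c\delta^\alpha. \tag{A.14}$$
For (A.12), it suffices that $E_ad^2(Y,y)\ge1+c$ for all large $n$.

*Part (b).* Take $k=32$ if $q\le2$, and $k=n$ if $q>2$. In $\ell_q^k$, let $y_{i,z}=ze_i$ and $a_\sigma=u\sigma$, where $u=\delta k^{-1/q}$. Distances within $\mathcal A$ lie in $[\delta/2,2\delta]$, and
$$D_\pm^q=(1\pm u)^q+(k-1)u^q .$$
Hence $D_\pm\to1$ and $D_+-D_-\sim2u$, which gives (A.14) for both choices of $k$.

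Distinct points of $\mathcal Y$ are at distance at least $2^{1/q}$, and each has probability at most $1/k$. So $E_ad^2(Y,y)\ge2^{2/q}(1-1/k)\ge1+c$ for large $n$.

*Part (c).* Let $\kappa=1-\gamma$ and $k=\lfloor\delta^{-2\gamma}\rfloor$, so that $k/n\sim\delta^{2(\alpha-1)}$. Define $\zeta\in(0,1)$ by $2\zeta^2=(4/3)^{2\kappa}$. With orthonormal vectors $f_0$, $f_{i,z}$ and $f_\sigma$, put
$$
\phi(y_{i,z})=\zeta f_{i,z}+\sqrt{1-\zeta^2}\,f_0,\qquad\phi(a_\sigma)=\frac{\delta^\kappa}{\sqrt2}f_\sigma+\frac{\kappa\delta}2\sum_{i=1}^kf_{i,\sigma_i},
$$
and define $d(\omega,\omega')=\|\phi(\omega)-\phi(\omega')\|^{1/\kappa}$.

Distinct points of $\mathcal Y$ are at distance $4/3$. Since $k\delta^2\le\delta^{2\kappa}$, distances within $\mathcal A$ lie between $\delta$ and $(1+\kappa^2/2)^{1/(2\kappa)}\delta\le2\delta$. Furthermore,
$$
D_+^{2\kappa}=1+\tfrac12\delta^{2\kappa}+\tfrac14\kappa^2k\delta^2,\qquad D_-^{2\kappa}=D_+^{2\kappa}-\zeta\kappa\delta .
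$$
Thus $D_\pm\to1$ and $D_+-D_-\sim\zeta\delta/2$, which gives (A.14).

Triangles within $\mathcal A$ or within $\mathcal Y$ satisfy the triangle inequality. For large $n$, so do mixed triangles, because every nonzero distance within either set lies between $D_+-D_-$ and $2D_-$. Hence $d$ is a metric, and (E3) holds by construction. Finally, $E_ad^2(Y,y)\ge(16/9)(1-1/k)$, which proves (A.12).

*Part (d).* Change the distances within $\mathcal Y$ in part (c) to
$$d(y_{i,z},y_{i',z})=\delta\quad(i\ne i'),\qquad d(y_{i,1},y_{i',-1})=3/2\quad(\text{all }i,i').$$
This is an ultrametric on $\mathcal Y$, and the check of mixed triangles is unchanged. So is (A.14). Also $E_ad^2(Y,y)\ge(9/8)(1-\theta)$ with $\theta\to0$, which gives (A.12).

The space is a union of three sets of diameter at most $2\delta$. It has at most $2^k+2k\le\exp(k)$ points, and its balls of radius less than $\delta$ are singletons. Consequently, for all $o$, $r>0$ and $u>0$,
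$$
J(o,r;d)\le r\sqrt{\log3}+2\delta\sqrt k\,1\{r\ge\delta\}\le2r+2r^{1-\gamma},
$$
$$
\log N(u,\Omega_n,d)\le\log3+(2/u)^{2\gamma}.
$$
Thus (E1) holds with constants and a covering bound independent of $n$. So does (E2), with $d$ itself as the only coordinate. ∎

## References

Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020). Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Related Fields* **177**.

Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115**.

Bartl, D., Lugosi, G., Oliveira, R. I. and Rico, Z. F. (2025). Robust, sub-Gaussian mean estimators in metric spaces. arXiv:2509.13606.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.* **3**.

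Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brunel, V.-E. and Serres, J. (2024). Concentration of empirical barycenters in metric spaces. *Proc. Algorithmic Learning Theory*.

Chen, Y. and Müller, H.-G. (2022). Uniform convergence of local Fréchet regression, with applications to locating extrema and time warping for metric space valued trajectories. *Ann. Statist.* **50**.

Deza, M. and Laurent, M. (1997). *Geometry of Cuts and Metrics*. Springer.

Escande, P. (2024). On the concentration of the minimizers of empirical risks. *J. Mach. Learn. Res.* **25**.

Im, C. J. (2026). Local Fréchet regression with polyspherical predictors: uniform convergence rates and factor selection. arXiv:2611.13240.

Im, C. J. and Kurisu, D. (2026). Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

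Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.* **25**.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. Conference on Learning Theory*.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* **47**. arXiv:1608.03012.

Robertson, G. (1998). Crofton formulae and geodesic distance in hyperbolic spaces. *J. Lie Theory* **8**.

Schötz, C. (2019). Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electron. J. Stat.* **13**.

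Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electron. J. Stat.* **16**.

Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
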